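\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\SetKwInput{KwInput}{Input}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\A{\mathcal{A}}
\newcommand\B{\mathcal{B}}
\newcommand\C{\mathcal{C}}
\newcommand\D{\mathcal{D}}
\newcommand\X{\mathcal{X}}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\I{\mathbb{I}}
\newcommand\err{\mathrm{err}}
\newcommand\dis{\mathrm{dis}}
\newcommand\area{\mathrm{area}}
\newcommand\poly{\mathrm{poly}}
\newcommand\Rel{\A_{\mathrm{Relabel}}}
\newcommand\Base{\A_{\mathrm{Base}}}
\newcommand\Eval{\mathsf{Eval}}
\newcommand\Peek{\mathsf{Peek}}
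\newcommand\Unlock{\mathsf{Unlock}}
\newcommand\key{\mathsf{key}}

\title{Private Realizable-to-Agnostic Transformation in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differentially private learner for the realizable setting can always be turned into one for the agnostic setting, and \citet{li2025} showed that $\widetilde O(d/\alpha^2)$ additional samples suffice, where $d$ is the VC dimension and $\alpha$ is the error. The known transformations enumerate all labelings of a sample. They therefore take time exponential in $d$, even when empirical risk minimization (ERM) is easy.

We give a transformation that runs in polynomial time with an ordinary, non-private ERM oracle. From an $(\varepsilon,\delta)$-private realizable learner with sample complexity $m$, it builds an $(\varepsilon,\delta)$-private agnostic learner with sample complexity $\widetilde O(d^2m+d/\alpha^2)$. It applies to every concept class, uses no public data, and preserves properness. Consequently, for proper learners, a class is efficiently privately agnostically learnable if and only if it is both efficiently privately learnable and efficiently agnostically learnable. For improper learners, we show that this equivalence fails relative to an oracle. The main ingredient is an isolation lemma whose loss is governed by the VC dimension instead of the number of points.
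\end{abstract}

\section{Introduction}

Differential privacy (DP)~\citep{dwork2006} limits how much the output of an algorithm can depend on any one record. In \emph{private learning}~\citep{kasiviswanathan2011}, the algorithm must also find an accurate classifier. Many private learners are designed for the \emph{realizable} setting, in which some concept from a known class $\C$ labels every example correctly. Real data seldom satisfy this assumption, so one wants an \emph{agnostic} learner, which competes with the best concept under an arbitrary distribution.

The realizable-to-agnostic transformation~\citep{beimel2015,alon2020} bridges the two settings. It relabels the data with a nearly optimal concept and passes the result to the realizable learner. \citet{li2025} gave a version that adds only $\widetilde O(d/\alpha^2)$ samples for every privacy parameter $\varepsilon\le1$, where $d$ is the VC dimension of $\C$. This many samples are needed even without privacy. In terms of samples, then, a learner pays once for privacy and once for noise, and nothing for their combination.

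No such principle has been known for running time. The transformation chooses the new labels by running the exponential mechanism over every labeling that $\C$ induces on a sample, and there can be $n^{\Theta(d)}$ of them on $n$ points. \citet{li2025} point out that some inefficiency is unavoidable, because agnostic learning can be hard even without privacy. This leaves the natural question open: \emph{is that the only obstacle?} If a class can be learned efficiently with privacy and also efficiently with noise, can it be learned efficiently with both?

The difficulty is that the transformation needs to \emph{sample} a good concept, while an agnostic learner can only \emph{optimize}. The same difficulty arises in oracle-efficient private learning~\citep{neel2019}, whose goal is to obtain privacy from an existing solver for empirical risk minimization (ERM). The general results there require extra structure, such as a small public set of points that separates all concepts, or public samples from a related distribution.

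\subsection{Results}

Our main result is a transformation that only needs to optimize.

\begin{theorem}[Informal Version of Theorem~\ref{thm:trans}]
\label{thm:main}
Let $\C$ have VC dimension $d$ and let $\delta>0$. Given an ERM oracle for $\C$, any $(\varepsilon,\delta)$-differentially private realizable learner with error $\alpha$ and sample complexity $m$ can be converted in polynomial time into an $(\varepsilon,\delta)$-differentially private agnostic learner with excess error $O(\alpha)$ and sample complexity $\widetilde O(d^2m+d/\alpha^2)$.
\end{theorem}

The dependence on $m$, $\alpha$ and $\varepsilon$ matches that of \citet{li2025} up to logarithmic factors. In particular, the term $d/\alpha^2$ is not divided by $\varepsilon$. The price of the exponential speedup is a factor $d^2$ on the realizable term, and we do not know whether it can be removed.

The theorem reduces oracle-efficient private agnostic learning to its realizable case. It yields oracle-efficient private agnostic learners for every class that is efficiently learnable from statistical queries, and for halfspaces over an exponentially fine grid with no margin assumption. It also answers the question above for proper learners, that is, learners whose output belongs to $\C$.

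\begin{theorem}
\label{thm:equiv}
A class has an efficient private proper agnostic learner if and only if it has both an efficient private proper PAC learner and an efficient (non-private) proper agnostic learner. This holds for approximate DP and for pure DP.
\end{theorem}

If the given private learner is improper, we still obtain an efficient improper private agnostic learner. Properness of the \emph{non-private} learner is a different matter: no relativizing argument can dispense with it.

\begin{theorem}
\label{thm:sep}
Relative to some oracle, there is a class that has an efficient private proper PAC learner and an efficient improper agnostic learner, but no efficient private agnostic learner, proper or improper.
\end{theorem}

\subsection{Related Work}

\paragraph{Realizable-to-agnostic transformation:} The relabeling approach is due to \citet{beimel2015}. \citet{alon2020} extended it to improper learners through the generalization property of DP, an idea we adapt in Lemma~\ref{lem:gen}. The closest work to ours is that of \citet{li2025}. From it we take the random split of the input into a small part that is relabeled and a large part that scores the concepts, together with the amplification argument for this split. All three works enumerate labelings, as do the private prediction algorithms of \citet{dagan2020}, who asked for general techniques with a running time comparable to ERM.

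\paragraph{Efficient private learning:} \citet{neel2019} perturb ERM with random weights on a public set of points that separates every pair of concepts. Even for thresholds, such a set must be about as large as the domain. \citet{neel2020} instead perturb a parameter vector, which calls for a stronger oracle. \citet{block2024} place Gaussian weights on public samples and assume that the private distribution is smooth with respect to the public one. We place the weights on the private points themselves. \citet{racca2026} study efficient private agnostic learning for the particular case of halfspaces. On the negative side, \citet{bun2016ore} separated efficient learning from efficient private learning under cryptographic assumptions. Their class is already hard in the realizable setting, whereas the class in Theorem~\ref{thm:sep} must be easy there. Our use of unforgeable examples follows \citet{dwork2009complexity}.

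\paragraph{Stability of perturbed optimization:} The isolation lemma of \citet{mulmuley1987} shows that random weights create a clear winner, with a loss that is linear in the number of coordinates. \citet{block2022} and \citet{block2024} use Gaussian anti-concentration to control the distance between near-optimal solutions. The use of Gaussian integration by parts to analyze a smoothed maximum appears in \citet{abernethy2014}. Our stability test follows the propose-test-release paradigm~\citep{dwork2009robust}, and our sequence of penalized problems resembles iterative localization in private convex optimization~\citep{feldman2020}.

\section{Preliminaries}

Let $\C$ be a class of functions from a domain $\X$ to $\{0,1\}$, and let $d\ge1$ be an upper bound on its VC dimension. For a distribution $\D$ over $\X\times\{0,1\}$, we write $\err_\D(h)=\Pr_{(x,y)\sim\D}[h(x)\ne y]$ and $\dis_\D(h,h')=\Pr_{(x,y)\sim\D}[h(x)\neq h'(x)]$. A dataset in the subscript stands for the uniform distribution on its entries. Throughout, $\alpha,\beta\le 1/10$ and $\varepsilon\le1$. The notation $\widetilde O$ hides factors polylogarithmic in $d,m,1/\alpha,1/\beta,1/\varepsilon$ and $1/\delta$. As usual, we omit measurability conditions.

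\begin{definition}[PAC and Agnostic Learning]
An algorithm is an $(\alpha,\beta)$-agnostic learner for $\C$ with sample complexity $m$ if, given $m$ i.i.d.\ examples from any $\D$, with probability at least $1-\beta$ it returns $h$ such that $\err_\D(h)\le\inf_{c\in\C}\err_\D(c)+\alpha$. It is an $(\alpha,\beta)$-PAC learner if this holds whenever some $c\in\C$ has $\err_\D(c)=0$. It is \emph{proper} if its hypotheses belong to $\C$.
\end{definition}

\begin{definition}[Differential Privacy]
An algorithm $\A$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\A(S)\in O]\le e^\varepsilon\Pr[\A(S')\in O]+\delta$ for every set $O$ of outputs and all datasets $S,S'$ that differ in one entry, realizable or not. The case $\delta=0$ is called \emph{pure} DP.
\end{definition}

\begin{definition}[ERM Oracle]
An ERM oracle for $\C$ receives a labeled dataset $S$, picks any $c\in\C$ that minimizes $\err_S(c)$, and returns the values of $c$ on the points of $S$.
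\end{definition}

The oracle accepts no weights, and our running times include the cost of writing down its input. We use the following standard facts~\citep{blumer1989,talagrand1994,haussler1995}.

\begin{lemma}[VC Bounds]
\label{lem:vc}
There is a universal constant $C_0$ such that the following hold for every $\D$.
\begin{enumerate}
\item $\C$ induces at most $(t+1)^d$ labelings on any $t$ points.
\item There is $H\subseteq\C$ with $\ln|H|\le C_0d\ln(1/\alpha)$ such that every $c\in\C$ has $\dis_\D(c,f)\le\alpha$ for some $f\in H$.
\item If $T\sim\D^t$ and $t\ge C_0d\ln(1/\alpha)/\alpha$, then with probability at least $0.99$ the following holds for all $c,c'\in\C$ and $a\in\{\alpha,5\alpha\}$: if one of $\dis_T(c,c')$ and $\dis_\D(c,c')$ is at most $a$, the other is at most $2a$.
\item If $W$ consists of at least $C_0d/\alpha^2$ i.i.d.\ examples from $\D$, then with probability at least $0.99$ every $c\in\C$ has $|\err_W(c)-\err_\D(c)|\le\alpha$.
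\end{enumerate}
\end{lemma}

\begin{lemma}[Exponential Mechanism~\citep{mcsherry2007}]
\label{lem:exp}
Given $N$ candidates whose scores have sensitivity $\Delta$, there is an $\varepsilon$-differentially private algorithm that, with probability at least $1-\beta$, selects a candidate whose score is within $(2\Delta/\varepsilon)\ln(N/\beta)$ of the minimum.
\end{lemma}

We also need two facts about the standard Gaussian measure $\gamma$ on $\R^t$. If $F$ is contained in finitely many hyperplanes, $\area(F)$ denotes the integral of the Gaussian density over $F$ with respect to $(t-1)$-dimensional volume.

\begin{lemma}[\citet{ledoux1994}; see also \citet{klivans2008}]
\label{lem:ledoux}
Let $z,z'$ be jointly Gaussian standard vectors with $\E[z(z')^\top]=(\cos\omega)I$, where $0\le\omega\le\pi/2$. Every polyhedron $K$ satisfies $\Pr[z\in K,\ z'\notin K]\le\frac{\omega}{\sqrt{2\pi}}\,\area(\partial K)$.
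\end{lemma}

\begin{lemma}[\citet{borell1974}]
\label{lem:borell}
If $L\subseteq\R^t$ is convex, $L=-L$ and $\gamma(L)\ge2/3$, then $\gamma(RL)\ge1-2^{-R/2}$ for every $R\ge1$.
\end{lemma}

Finally, a private algorithm is insensitive to a small change in the distribution of its examples. This is a form of amplification by sampling.

\begin{lemma}
\label{lem:sampling}
Let $\A$ be $(\varepsilon,\delta)$-differentially private on datasets of size $m$, and let $Q,Q'$ be finitely supported distributions at total variation distance at most $\eta$. Then for every $O$,
\[
\Pr_{S\sim Q^m}[\A(S)\in O]\le e^{2\varepsilon\eta m}\Big(\Pr_{S\sim (Q')^m}[\A(S)\in O]+\eta m\delta\Big).
\]
\end{lemma}

\begin{proof}
Let $a_k$ be the probability of $O$ when the first $k$ examples are drawn from $Q$ and the others from $Q'$. Let $f(v)$ be the same probability with the $k$-th example fixed to $v$. Privacy gives $\sup f\le e^\varepsilon\inf f+\delta$, and clearly $\inf f\le a_{k-1}$. Hence $a_k-a_{k-1}\le\eta(\sup f-\inf f)\le2\varepsilon\eta a_{k-1}+\eta\delta$. Iterating over $k=1,\dots,m$ proves the lemma.
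\end{proof}

\section{The Transformation}

This section proves Theorem~\ref{thm:main}. Following \citet{li2025}, we split the input at random into a part $T$ with points $x_1,\dots,x_t$ and a part $W$ that is at least $1/\varepsilon$ times larger. We want to relabel $T$ by a concept that has low error on $W$ and then run the realizable learner $\A$.

With an ERM oracle, the obvious way to randomize this choice is to give each $x_i$ a Gaussian weight and optimize the perturbed objective. The resulting labeling need not be private, because a single point can tip the balance between two very different concepts. We therefore aim for a weaker property. Suppose that changing one input entry changes at most $k$ labels. If $T$ is $k$ times larger than would otherwise be necessary, then the privacy of $\A$ hides the change. To keep the sample complexity linear in $m$, we need $k$ to be almost independent of $t$.

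There are three steps. First, we find a statistic of low sensitivity that can be computed with the oracle and that certifies a bound on $k$. Second, we show that after a Gaussian perturbation the certificate usually gives $k=\widetilde O(d^2)$. Third, we control the damage that the perturbation does to accuracy. We begin with the certificate.

\begin{definition}[Soft Labeling and Instability]
\label{def:soft}
Fix points $x_1,\dots,x_t$, a score $u:\C\to\R$ with finite range, and $\nu\in(0,1]$. For $z\in\R^t$ let
\[
M(z)=\max_{c\in\C}\Big\{u(c)+\sum_{i=1}^t z_ic(x_i)\Big\}.
\]
For almost every $z$, all maximizers induce the same labeling $y(z)\in\{0,1\}^t$. With $\xi\sim\gamma$, the \emph{soft labeling} and the \emph{instability} of $u$ at scale $\nu$ are
\[
p=\E[y(\nu\xi)]\in[0,1]^t\qquad\text{and}\qquad G=\E[M(2\nu\xi)]-M(0).
\]
\end{definition}

Jensen's inequality gives $G\ge0$. Intuitively, $G$ is large when distant labelings are nearly tied, since the optimizer then profits from noise. The next lemma shows that $G$ controls the response of $p$ to an \emph{arbitrary} bounded change in the score.

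\begin{lemma}[Stability]
\label{lem:stab}
Let $(p,G)$ and $(p',G')$ belong to scores $u$ and $u'$ at the same scale $\nu$, and suppose that $\|u-u'\|_\infty\le\zeta$.
\begin{enumerate}
\item If both use the same points, then $|G-G'|\le2\zeta$ and $\|p-p'\|_1\le2\zeta(G+2\zeta)/\nu^2$.
\item If their points differ in one position and $\zeta=1$, then $|G-G'|\le4$ and $\|p-p'\|_1\le(4G+21)/\nu^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case, $M$ changes by at most $\zeta$ everywhere, so $|G-G'|\le2\zeta$. For $\tau\in[0,1]$, let $M_\tau,y_\tau,p_\tau,G_\tau$ belong to $u_\tau=(1-\tau)u+\tau u'$. Consider a position $i$ at which $\C$ takes both values, and define
\[
\Delta_i(\tau)=\max_{c:\,c(x_i)=1}\Big\{u_\tau(c)+\nu\sum_{k\ne i}\xi_kc(x_k)\Big\}-\max_{c:\,c(x_i)=0}\Big\{u_\tau(c)+\nu\sum_{k\ne i}\xi_kc(x_k)\Big\}.
\]
This quantity is independent of $\xi_i$ and is $2\zeta$-Lipschitz in $\tau$. Almost surely, $y_{\tau,i}(\nu\xi)=\I[\Delta_i(\tau)+\nu\xi_i>0]$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Integrating over $\xi_i$ gives
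\[
p_{\tau,i}=\E\,\Phi(\Delta_i(\tau)/\nu)\qquad\text{and}\qquad\E[\xi_i\,y_{\tau,i}(\nu\xi)]=\E\,\phi(\Delta_i(\tau)/\nu).
\]
Therefore
\begin{equation}
\label{eq:coord}
|p_i-p_i'|\le\frac{2\zeta}{\nu}\int_0^1\E[\xi_i\,y_{\tau,i}(\nu\xi)]\,d\tau.
\end{equation}
If $\C$ is constant at $x_i$, both sides vanish. Next, $M_\tau(2\nu\xi)\ge M_\tau(\nu\xi)+\nu\langle\xi,y_\tau(\nu\xi)\rangle$ and $\E M_\tau(\nu\xi)\ge M_\tau(0)$. Hence $\nu\,\E\langle\xi,y_\tau(\nu\xi)\rangle\le G_\tau\le G+2\zeta$. Summing \eqref{eq:coord} over $i$ finishes the first case.

In the second case, let $x_a$ be replaced by $x_a'$. Then $M(0)$ changes by at most $1$ and $M(2\nu\xi)$ by at most $1+2|\xi_a|$, so $|G-G'|\le4$. Now condition on $\xi_a$ and consider the scores
\[
\tilde u(c)=u(c)+\nu\xi_ac(x_a),\qquad \tilde u'(c)=u'(c)+\nu\xi_ac(x'_a)
\]
on the $t-1$ common points. They differ by at most $1+|\xi_a|$. By Jensen's inequality, the instability of $u$ on the common points is at most $G$. Since $\tilde u-u$ takes values in an interval of length at most $|\xi_a|$, the instability of $\tilde u$ is at most $G+|\xi_a|$. Applying the first case and averaging over $\xi_a$, we obtain
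\[
\sum_{i\ne a}|p_i-p'_i|\le\frac{2}{\nu^2}\,\E\big[(1+|\xi_a|)(G+2+3|\xi_a|)\big]\le\frac{4G+20}{\nu^2}.
\]
Position $a$ contributes at most $1\le1/\nu^2$.
\end{proof}

We now describe the algorithm. For privacy, an example in $W$ may have weight only about $\varepsilon$ in the score, while the Gaussian weights on $T$ should be close to $1$. Adding this noise all at once could cost about $\sqrt{td}/\varepsilon$ extra mistakes on $W$, which would spoil the dependence on $\alpha$. Instead, we start with negligible noise and double it in each round, penalizing disagreement with the soft labeling of the previous round. The penalty grows linearly with the Hamming distance, while the gain from noise grows only with its square root. Each round then costs $\widetilde O(d^3/\varepsilon)$ mistakes.

Let $\A$ be an $(\varepsilon,\delta)$-differentially private $(\alpha,1/4)$-PAC learner with sample complexity $m$, where $0<\delta\le\alpha\varepsilon$. For a total sample size $n$ and a sufficiently large constant $C$, put
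\[
s=100+\lceil\log_2(n/\delta)\rceil,\qquad\kappa=2^{17}ds^4,\qquad t=\lceil Cs^3\kappa^2(\varepsilon m+d/\alpha)\rceil .
\]
We choose $n$ so that $|W|=n-t\ge\max\{t/\varepsilon,\ Cd/\alpha^2\}$. This is possible with
\begin{equation}
\label{eq:n}
n=O\left(d^2\Big(m+\frac d{\alpha\varepsilon}\Big)\log^{11}\frac{dm}{\delta}+\frac d{\alpha^2}\right).
\end{equation}
There are $J=\lceil\log_2t\rceil$ rounds, with parameters
\[
\sigma_j=\frac{2^{j-J}}s,\qquad\nu_j=\frac{\sigma_j}\kappa,\qquad\theta_j=\frac{\nu_j^2}{10s}\qquad(j=1,\dots,J).
\]
Note that $J+1\le s$, $m\le n$, $1/n\le\varepsilon$, and $n^{-2}\le\nu_j\le1$. The procedures are given in Algorithms~\ref{alg:relabel} and~\ref{alg:base}.

\begin{algorithm}[t]
\caption{$\Rel$}\label{alg:relabel}
\DontPrintSemicolon
\KwInput{Datasets $T$ (with points $x_1,\dots,x_t$) and $W$}
Set $\theta_0=0$ and $\hat p_0=0$\;
\For{$j=1,\dots,J$}{
Draw $z_j\sim\gamma$ and define the score
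\[
u_j(c)=-\frac{\varepsilon|W|}2\,\err_W(c)-\theta_{j-1}\sum_{i=1}^t|c(x_i)-\hat p_{j-1,i}|+\sigma_j\sum_{i=1}^tz_{j,i}\,c(x_i)
\]\\
Compute estimates $\hat p_j\in[0,1]^t$ and $\hat G_j$ of the soft labeling $p_j$ and the instability $G_j$ of $u_j$ at scale $\nu_j$ (Claim~\ref{cla:impl})\;
}
Output $\hat p_J$ and $\Gamma=\max\{0,\hat G_1,\dots,\hat G_J\}$\;
\end{algorithm}

\begin{algorithm}[t]
\caption{$\Base$}\label{alg:base}
\DontPrintSemicolon
\KwInput{Datasets $T$ and $W$, Private Algorithm $\A$}
Run $\Rel(T,W)$ to obtain $\hat p_J$ and $\Gamma$\;
Let $\pi=e^{-\Gamma}/2$; with probability $1-\pi$, output $\bot$ and stop\;
Let $Q$ be the distribution of $(x_i,b)$, where $i$ is uniform in $[t]$ and $b\sim\mathrm{Bernoulli}(\hat p_{J,i})$\;
Run $\A$ on $m$ independent examples from $Q$ and output its hypothesis\;
\end{algorithm}

Call a run of $\Rel$ \emph{accurate} if $\|\hat p_j-p_j\|_1\le1/n$ and $|\hat G_j-G_j|\le1/n$ for every $j$.

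\begin{claim}
\label{cla:impl}
With an ERM oracle, $\Rel$ can be implemented in time $\poly(n)$ so that, on every input, the run is accurate with probability at least $1-2^{-s}$.
\end{claim}

\begin{proof}
For $b\in\{0,1\}$ and $q\in[0,1]$ we have $|b-q|=q+(1-2q)b$. Thus evaluating $M$ amounts to maximizing a weighted sum $\sum_kw_kc(x_k)$ over the $n$ positions of $T$ and $W$. Round each $w_k$ to the nearest multiple of $\eta=\nu_j/(4n^3)$. Give the oracle $|w_k|/\eta$ copies of $(x_k,\I[w_k>0])$, along with one copy each of $(x_k,0)$ and $(x_k,1)$. The returned labels attain the maximum up to $n\eta\le1/(4n^2)$.

In the notation of the proof of Lemma~\ref{lem:stab}, the returned label at $x_i$ can differ from $y_i(\nu_j\xi)$ only if $|\Delta_i+\nu_j\xi_i|\le n\eta$. This has probability at most $n\eta/\nu_j=1/(4n^2)$. We average over $O(n^4s)$ independent draws of $\xi$. By Hoeffding's inequality, each coordinate of $\hat p_j$ is within $1/n^2$ of its target except with probability $2^{-4s}$. The map $\xi\mapsto M(2\nu_j\xi)$ is $2\sqrt t$-Lipschitz, so Gaussian concentration gives $|\hat G_j-G_j|\le1/n$ with the same confidence.

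If any Gaussian coordinate exceeds $n$ in absolute value, we stop and return $\hat p_J=0$ and $\Gamma=0$. This has probability at most $\poly(n)e^{-n^2/2}\le2^{-2s}$, and it keeps all oracle inputs of size $\poly(n)$. A union bound completes the proof.
\end{proof}

We next prove privacy. The guarantee for $W$ is stronger than the one for $T$ by a factor $\varepsilon$, because Lemma~\ref{lem:stab} is linear in $\zeta$ for small $\zeta$.

\begin{lemma}[Privacy of $\Base$]
\label{lem:priv}
$\Base$ is $(8\varepsilon,11\delta)$-differentially private with respect to $W$ and $(8,11\delta/\varepsilon)$-differentially private with respect to $T$.
\end{lemma}

\begin{proof}
Consider two inputs that differ in one entry, and mark the quantities of the second run with primes. Set $\zeta=\varepsilon$ if the entry lies in $W$, and $\zeta=1$ if it is position $a$ of $T$. Run $\Rel$ on both inputs with the same coins. Except with probability $3\cdot2^{-s}\le3\delta$, both runs are accurate and, when the entry lies in $T$, $\sigma_j|z_{j,a}|\le1/4$ for all $j$. Here we used $2Je^{-s^2/32}\le2^{-s}$. Fix coins with these properties. There are two cases.

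Suppose first that $\min\{\hat G_j,\hat G_j'\}>s$ for some $j$. Then $\pi,\pi'\le e^{-s}\le\delta$. Both runs output $\bot$ with probability at least $1-\delta$, so their outputs are within total variation distance $\delta$.

Suppose instead that $\min\{\hat G_j,\hat G'_j\}\le s$ for all $j$. We prove by induction that
\begin{equation}
\label{eq:ind}
\|u_j-u_j'\|_\infty\le\zeta,\qquad|\hat G_j-\hat G'_j|\le6\zeta,\qquad\|\hat p_j-\hat p'_j\|_1\le5s\zeta/\nu_j^2.
\end{equation}
Replacing $\hat p_{j-1}$ by $\hat p'_{j-1}$ changes $u_j$ by at most $\theta_{j-1}\|\hat p_{j-1}-\hat p'_{j-1}\|_1\le\zeta/2$; for $j=1$ there is no change. Replacing the differing entry changes $u_j$ by at most $\varepsilon/2$ if it lies in $W$, and by at most $\theta_{j-1}+\sigma_j|z_{j,a}|\le1/2$ if it lies in $T$. This proves the first bound. For the other two, we may assume by symmetry that $G_j\le s+1$. Since $1/n\le\zeta\le1$, either part of Lemma~\ref{lem:stab} gives $|\hat G_j-\hat G_j'|\le4\zeta+2\zeta$ and
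\[
\|\hat p_j-\hat p_j'\|_1\le\zeta(4s+25)/\nu_j^2+2\zeta\le5s\zeta/\nu_j^2.
\]

By \eqref{eq:ind}, $|\Gamma-\Gamma'|\le6\zeta$, so $\pi\le e^{6\zeta}\pi'$. Also $\pi'-\pi\le3\zeta$ and $1-\pi'\ge1/2$, so $1-\pi\le e^{6\zeta}(1-\pi')$. As $\nu_J=1/(s\kappa)$, the total variation distance between $Q$ and $Q'$ is at most
\[
\frac{\|\hat p_J-\hat p'_J\|_1+\zeta}{t}\le\frac{6s^3\kappa^2\zeta}{t}\le\frac{\zeta}{\varepsilon m}.
\]
The extra $\zeta$ in the first numerator accounts for a changed point of $T$. Lemma~\ref{lem:sampling} now shows that, for the fixed coins,
\[
\Pr[\Base(T,W)\in O]\le e^{8\zeta}\Pr[\Base(T',W')\in O]+e^2\zeta\delta/\varepsilon .
\]
Averaging over the coins adds at most $3\delta$, and $e^2\zeta\delta/\varepsilon+3\delta\le11\zeta\delta/\varepsilon$.
\end{proof}

We turn to utility. The main task is to show that the perturbed maximizer usually survives further noise that is only $\widetilde O(d)$ times smaller than the perturbation. We do so by bounding the total area of the set of ties. The bound depends only logarithmically on $t$, and it relies on the vectors being Boolean. For $N$ equally spaced vectors on a circle, the corresponding area grows linearly with $N$.

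\begin{lemma}[Area of Ties]
\label{lem:area}
Let $Y\subseteq\{0,1\}^t$ be nonempty and let $v:Y\to\R$ be arbitrary. For $y\in Y$, let $K_y$ be the polyhedron of all $z\in\R^t$ for which $y$ maximizes $v(y)+\langle z,y\rangle$. Then, summing over unordered pairs of distinct elements,
\[
\sum_{\{y,y'\}}\area(K_y\cap K_{y'})\le8\,(\lceil\log_2t\rceil+1)\ln|Y|.
\]
\end{lemma}

\begin{proof}
Write $\ell=\ln|Y|$ and $a_{yy'}=\area(K_y\cap K_{y'})$, and let $y(z)$ be the maximizer at $z$. Each $K_y$ has nonempty interior, since $y$ is a vertex of the cube. Its boundary is the union of the sets $K_y\cap K_{y'}$, and on such a set of positive area the outer normal is $(y'-y)/\|y'-y\|_2$. No three vertices of the cube are collinear, so these sets overlap only in area zero. For any $F:Y\to\R^t$, apply the divergence theorem on each $K_y$ to the constant vector $F(y)$ times the Gaussian density. Summing over $y$ gives
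\begin{equation}
\label{eq:div}
\E_{z\sim\gamma}\langle z,F(y(z))\rangle=\sum_{\{y,y'\}}a_{yy'}\,\frac{\langle F(y)-F(y'),\,y-y'\rangle}{\|y-y'\|_2}.
\end{equation}
We construct a map $F$ of small norm for which every fraction on the right is at least a constant.

For $r\ge1$, let $\mu_{r,y}$ be the distribution on $Y$ with $\mu_{r,y}(w)\propto\exp(-\|y-w\|_1/4r)$, and let $b_r(y)\in[0,1]^t$ be its mean. The normalizing constant is at least $1$, because of the term $w=y$. Hence $\E_{w\sim\mu_{r,y}}\|y-w\|_1/4r$ is at most the entropy of $\mu_{r,y}$, which is at most $\ell$. It follows that
\begin{equation}
\label{eq:short}
\|y-b_r(y)\|_2^2\le\|y-b_r(y)\|_1\le4r\ell .
\end{equation}

Let $y\ne y'$ and put $k=\|y-y'\|_1=\|y-y'\|_2^2$. By H\"older's inequality,
\begin{equation}
\label{eq:mono}
\big\langle(y-b_r(y))-(y'-b_r(y')),\,y-y'\big\rangle\ge k\big(1-\|b_r(y)-b_r(y')\|_\infty\big).
\end{equation}
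The right side is nonnegative for every $r$. If $r\ge k$, then $\mu_{r,y}\ge e^{-1/2}\mu_{r,y'}$ pointwise. The two distributions are then within total variation distance $1/2$, and the right side is at least $k/2$.

Define $F(y)=\sum_r(y-b_r(y))/\sqrt r$, where $r$ ranges over the first $q=\lceil\log_2t\rceil+1$ powers of two, starting from $1$. One of these satisfies $k\le r<2k$. By \eqref{eq:mono}, every fraction in \eqref{eq:div} is therefore at least $1/(2\sqrt2)$. By \eqref{eq:short}, $\|F(y)\|_2\le2q\sqrt\ell$. The usual bound on the maximum of $|Y|$ Gaussian variables shows that the left side of \eqref{eq:div} is at most $2q\sqrt\ell\cdot\sqrt{2\ell}$. Thus $\sum a_{yy'}\le8q\ell$.
\end{proof}

\begin{lemma}[Isolation]
\label{lem:iso}
Fix the input and the outcome of all rounds before round $j$. Let $y_j$ be the labeling of $T$ by a concept that maximizes $u_j$. With probability at least $1-1/(100s)$ over $z_j$, we have $\|p_j-y_j\|_1\le1/n$ and $G_j\le1/n$.
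\end{lemma}

\begin{proof}
Let $Y$ be the set of labelings of $T$ induced by $\C$, so that $\ln|Y|\le ds$. Maximizing over the concepts with a given labeling $y$ turns $u_j/\sigma_j$ into $v(y)+\langle z_j,y\rangle$, where $v$ does not depend on $z_j$. Let $K_y$ be the polyhedra of $v$. Almost surely, $K_{y_j}$ is the only one that contains $z_j$.

Set $\rho=24s/\kappa<1$ and draw an independent $\xi\sim\gamma$. The vectors $(z_j\pm\rho\xi)/\sqrt{1+\rho^2}$ are standard Gaussians with correlation $\cos\omega$, where $\omega=2\arctan\rho\le2\rho$. Apply Lemmas~\ref{lem:ledoux} and~\ref{lem:area} to the polyhedra of $v/\sqrt{1+\rho^2}$, counting each shared face twice. The probability that $z_j+\rho\xi$ and $z_j-\rho\xi$ lie in different polyhedra $K_y$ is at most
\[
\frac{2\rho}{\sqrt{2\pi}}\cdot2\cdot8ds^2\le16\rho ds^2.
\]
If they lie in the same one, then so does their midpoint $z_j$. By Markov's inequality, except with probability $48\rho ds^2\le1/(100s)$ over $z_j$, the symmetric convex set
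\[
L=\{\xi:\ z_j+\rho\xi\in K_{y_j}\text{ and }z_j-\rho\xi\in K_{y_j}\}
\]
has $\gamma(L)\ge2/3$. Fix such a $z_j$. Lemma~\ref{lem:borell} gives $\gamma(12sL)\ge1-2^{-6s}$.

Since $\rho/(12s)=2\nu_j/\sigma_j$, for $\xi\in12sL$ the labeling $y_j$ remains optimal when $u_j$ is perturbed by $\lambda\nu_j\xi$ with $|\lambda|\le2$. Hence $\|p_j-y_j\|_1\le t2^{-6s}\le1/n$. By symmetry of $\gamma$, $G_j$ is the expectation of
\[
\tfrac12\big(M(2\nu_j\xi)+M(-2\nu_j\xi)\big)-M(0).
\]
This expression vanishes on $12sL$ and is always at most $\|\xi\|_1$. The Cauchy--Schwarz inequality gives $G_j\le t2^{-3s}\le1/n$.
\end{proof}

We can now bound the cost of all rounds. The following claim holds for every fixed input.

\begin{claim}
\label{cla:emp}
With probability at least $1/3$, $\Base(T,W)$ outputs a hypothesis $g$ for which some $h\in\C$ satisfies
\[
\err_W(h)\le\min_{c\in\C}\err_W(c)+\alpha\qquad\text{and}\qquad\dis_T(g,h)\le\alpha.
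\]
\end{claim}

\begin{proof}
Consider three events:
\begin{itemize}
\item $E_1$: the run of $\Rel$ is accurate.
\item $E_2$: the conclusion of Lemma~\ref{lem:iso} holds in every round.
\item $E_3$: $\langle z_j,y-y'\rangle\le\sqrt{8ds\|y-y'\|_1}$ for all $j$ and all labelings $y,y'$ of $T$ induced by $\C$.
\end{itemize}
They fail with probability at most $2^{-s}$, $1/100$ and $Je^{2ds}e^{-4ds}$, respectively. So all three hold with probability at least $0.98$, and we assume that they do. Then $\|\hat p_j-y_j\|_1\le2/n$ for every $j$, and $\Gamma\le2/n$.

Let $h_j$ maximize $u_j$, and put $e_j=\frac{\varepsilon|W|}2\big(\err_W(h_j)-\min_c\err_W(c)\big)$. Comparing $h_1$ with a minimizer of $\err_W$ gives $e_1\le\sigma_1\sqrt{8dst}\le1$. Next let $r=\|y_{j+1}-y_j\|_1$. The triangle inequality gives $\|y_{j+1}-\hat p_j\|_1-\|y_j-\hat p_j\|_1\ge r-4/n$. Since $u_{j+1}(h_{j+1})\ge u_{j+1}(h_j)$,
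\[
e_{j+1}-e_j\le\sigma_{j+1}\sqrt{8dsr}-\theta_jr+1\le\frac{2ds\,\sigma_{j+1}^2}{\theta_j}+1=80ds^2\kappa^2+1,
\]
where we maximized over $r$ and used $\sigma_{j+1}=2\kappa\nu_j$. Hence $e_J\le81ds^3\kappa^2$. Because $\varepsilon|W|\ge t$, the concept $h=h_J$ has excess error at most $162ds^3\kappa^2/t\le\alpha$ on $W$.

The algorithm passes its second step with probability $e^{-\Gamma}/2\ge0.49$. Let $Q_h$ be the uniform distribution on the points of $T$ labeled by $h$. This distribution is realizable, and $Q^m$ is within total variation distance $m\|\hat p_J-y_J\|_1/t\le2/t$ of $Q_h^m$. Thus $\A$ returns $g$ with $\dis_T(g,h)\le\alpha$ with probability at least $3/4-2/t\ge0.74$. Finally, $0.98\cdot0.49\cdot0.74>1/3$.
\end{proof}

If $\A$ is improper, the VC bounds do not apply to $g$. Like \citet{alon2020}, we use privacy to obtain generalization. Our labels are not themselves private, so we construct the auxiliary algorithm differently, from a cover that exists only in the analysis.

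\begin{lemma}
\label{lem:gen}
Let $T\sim\D^t$, and let $\B$ be a $(16,11\alpha)$-differentially private algorithm that maps $T$ to a hypothesis $g$ or to $\bot$. With probability at least $0.97$, either $\B$ outputs $\bot$, or every $h\in\C$ with $\dis_T(g,h)\le\alpha$ has $\dis_\D(g,h)=O(\alpha)$.
\end{lemma}

\begin{proof}
Our choice of $t$ satisfies $t\ge Cd\ln(1/\alpha)/\alpha$. Let $H$ be the cover from Lemma~\ref{lem:vc}, which does not depend on $T$. After $\B$ returns $g$, run the exponential mechanism with privacy parameter $1$ on $H\cup\{\star\}$. The score of $f\in H$ is $\dis_T(g,f)$, and the score of $\star$ is $5\alpha$. Let $\psi(x)=\I[g(x)\ne f(x)]$ if some $f\in H$ is selected. Let $\psi=0$ if $\star$ is selected or $\B$ returns $\bot$.

By Lemma~\ref{lem:exp}, the selected score is within $\alpha$ of the minimum except with probability $\alpha/100$. Hence $\E[\frac1t\sum_i\psi(x_i)]\le7\alpha$. The map $T\mapsto\psi$ is $(17,11\alpha)$-differentially private. Exchanging the $i$-th example with an independent one, whose point we call $x$, gives $\E[\psi(x)]\le e^{17}\E[\psi(x_i)]+11\alpha$. Averaging over $i$ and applying Markov's inequality, we find that $\Pr_{x}[\psi(x)=1]=O(\alpha)$ with probability at least $0.99$.

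Assume this event, the accuracy of the exponential mechanism, and the third part of Lemma~\ref{lem:vc}. Let $h\in\C$ satisfy $\dis_T(g,h)\le\alpha$. The element of $H$ closest to $h$ has score at most $3\alpha$. The mechanism therefore selects some $f\in H$ with $\dis_T(g,f)\le4\alpha$. Then $\dis_T(f,h)\le5\alpha$, so $\dis_\D(f,h)\le10\alpha$. Since $\dis_\D(g,f)=\Pr_x[\psi(x)=1]=O(\alpha)$, the lemma follows.
\end{proof}

\begin{lemma}[Utility of $\Base$]
\label{lem:util}
If the entries of $T$ and $W$ are i.i.d.\ from $\D$, then with probability at least $1/8$, $\Base$ outputs a hypothesis $g$ with $\err_\D(g)\le\inf_{c\in\C}\err_\D(c)+O(\alpha)$.
\end{lemma}

\begin{proof}
Since $\delta\le\alpha\varepsilon$, Lemma~\ref{lem:priv} lets us apply Lemma~\ref{lem:gen} for each fixed $W$. Its conclusion, Claim~\ref{cla:emp} and the fourth part of Lemma~\ref{lem:vc} hold together with probability at least $1/3-0.04>1/8$. In that case $\err_\D(h)\le\inf_c\err_\D(c)+3\alpha$ and $\dis_\D(g,h)=O(\alpha)$.
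\end{proof}

It remains to choose the split at random and to raise the confidence.

\begin{theorem}
\label{thm:trans}
Let $\varepsilon\le1$ and $0<\delta\le\alpha\varepsilon$. Let $\A$ be an $(\varepsilon,\delta)$-differentially private $(\alpha,1/4)$-PAC learner with sample complexity $m$ for a class $\C$ of VC dimension at most $d$. Then $\C$ has an $(\varepsilon,\delta)$-differentially private $(O(\alpha),\beta)$-agnostic learner with sample complexity
\[
O\left(\left[d^2\Big(m+\frac d{\alpha\varepsilon}\Big)\log^{11}\frac{dm}{\delta}+\frac d{\alpha^2}\right]\log\frac1\beta\right).
\]
It runs $\A$ at most $O(\log(1/\beta))$ times and evaluates the resulting hypotheses on a sample. Its remaining running time, given an ERM oracle for $\C$, is polynomial in the sample complexity. If $\A$ is proper, so is the new learner.
\end{theorem}

\begin{proof}
Given $n$ examples, permute them uniformly, let $T$ be the first $t$ and $W$ the rest, and run $\Base$. We check privacy by the swapping argument of \citet{li2025}. Let $S$ and $S'$ differ in one entry, and fix a set $O$ of outputs. Let $P_{\rm in}$ and $P_{\rm out}$ be the probabilities of $O$ on input $S$, conditioned on this entry landing in $T$ and in $W$, respectively. Define $P'_{\rm out}$ likewise for $S'$. Lemma~\ref{lem:priv} gives
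\[
P_{\rm out}\le e^{8\varepsilon}P'_{\rm out}+11\delta .
\]
If the entry lands in $T$, swap it with a uniformly random entry of $W$. The new permutation is uniform among those that place it in $W$. Applied to $S'$, it produces an input to $\Base$ that differs from the original in one position of $T$ and one position of $W$. Hence
\[
P_{\rm in}\le e^{16}P'_{\rm out}+O(\delta/\varepsilon).
\]
With $q=t/n$ we have $q\le\varepsilon(1-q)$, and so
\[
(1-q)P_{\rm out}+qP_{\rm in}\le(e^{8\varepsilon}+e^{16}\varepsilon)(1-q)P'_{\rm out}+O(\delta).
\]
The algorithm is thus $(O(\varepsilon),O(\delta))$-differentially private. Running it on a random subset of a sample that is larger by a constant factor reduces these parameters to $(\varepsilon,\delta)$~\citep{kasiviswanathan2011}.

Run this algorithm on $\lceil8\ln(2/\beta)\rceil$ disjoint samples. By Lemma~\ref{lem:util}, with probability at least $1-\beta/2$ some run returns a hypothesis with excess error $O(\alpha)$. Select among the returned hypotheses with the exponential mechanism, scoring each by its error on $O((1/\alpha^2+1/\alpha\varepsilon)\log(1/\beta))$ fresh examples. If all runs return $\bot$, output a fixed concept. By Hoeffding's inequality and Lemma~\ref{lem:exp}, the selection loses $O(\alpha)$ except with probability $\beta/2$. Each example is used in only one private computation, so privacy is preserved. The resource bounds follow from \eqref{eq:n} and Claim~\ref{cla:impl}.
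\end{proof}

As in the work of \citet{li2025}, the term $d/\alpha\varepsilon$ is dominated by $m$ for nontrivial classes and small $\delta$~\citep{bun2015}. This gives the form stated in Theorem~\ref{thm:main}.

\section{Efficient Private Agnostic Learning}

We now consider families of classes $(\C_\lambda)$ in which points and concepts have descriptions of length $\poly(\lambda)$ and concepts can be evaluated in polynomial time. A learner is \emph{efficient} if its running time is polynomial in $\lambda$, $1/\alpha$ and $\log(1/\beta)$, and also in $1/\varepsilon$ and $\log(1/\delta)$ when these parameters are present. A proper learner outputs the description of a concept, and an improper learner outputs a circuit.

Theorem~\ref{thm:trans} requires $\delta>0$. We first show that pure privacy can be preserved at a polynomial cost.

\begin{lemma}
\label{lem:pure}
If $\A$ in Theorem~\ref{thm:trans} is $(\varepsilon,0)$-differentially private, then the conclusion holds with $(\varepsilon,0)$-differential privacy and sample complexity $\poly(d,m,1/\alpha,1/\varepsilon)\log(1/\beta)$.
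\end{lemma}

\begin{proof}
Run $\Base$ with the internal parameter $\delta=\alpha\varepsilon e^{-\varepsilon m}$, so that \eqref{eq:n} is polynomial. Fix any dataset $S_0$ of size $m$, and let $\mu$ be the equal mixture of $\bot$ and $\A(S_0)$. By group privacy, the output distribution of $\Base$ is at most $2e^{\varepsilon m}\mu$, even after fixing the coins of $\Rel$.

Revisit the proof of Lemma~\ref{lem:priv}. Lemma~\ref{lem:sampling} now contributes no additive term. The excluded coins contribute at most $3\delta\cdot2e^{\varepsilon m}\mu(O)$, and the first case contributes at most $\delta\cdot2e^{\varepsilon m}\mu(O)$. Thus
\[
\Pr[\Base(T,W)\in O]\le e^{8\zeta}\Pr[\Base(T',W')\in O]+8\varepsilon\mu(O).
\]
Modify $\Base$ so that with probability $1/2$ it outputs a sample from $\mu$ instead. Its probability ratios are then at most $e^{8\zeta}+8\varepsilon\le e^{16\zeta}$. Lemma~\ref{lem:gen} still applies, and the success probability in Lemma~\ref{lem:util} becomes at least $1/6-0.04>1/8$. The proof of Theorem~\ref{thm:trans} goes through with larger constants and no additive terms.
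\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
A private proper agnostic learner serves as both of the other learners. Conversely, an efficient proper agnostic learner implements the ERM oracle. On a dataset of size $k$, run it on the uniform distribution over the dataset with excess error $1/(2k)$; when it succeeds, it returns an exact minimizer. Repeating each call $O(s)$ times and keeping the best answer makes the total failure probability at most $2^{-2s}$, which Claim~\ref{cla:impl} absorbs. The VC dimension is at most the description length of a concept. Now apply Theorem~\ref{thm:trans} or Lemma~\ref{lem:pure}, after dividing $\alpha$ by a constant and, in the approximate case, decreasing $\delta$ to at most $\alpha\varepsilon$.
\end{proof}

When ERM is supplied by an external solver, Theorem~\ref{thm:trans} applies to every class with an efficient private PAC learner. These include all classes that are efficiently learnable from statistical queries~\citep{kasiviswanathan2011}. They also include halfspaces over the grid $\{-N,\dots,N\}^k$~\citep{kaplan2025}, for which we obtain a private agnostic learner whose sample size, running time and number of ERM calls are polynomial in $k$ and $\log N$.

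\section{Improper Agnostic Learners}

This section proves Theorem~\ref{thm:sep}, for approximate DP. All algorithms and hypothesis circuits have access to the oracle. In our construction, correct labels reveal a key that describes the target concept, which makes private realizable learning easy. If the labels do not reveal the key, a function outside the class predicts them about as well as the concept does. That function, however, can be evaluated only with the help of a training point.

Independently for each $\lambda$, choose a uniformly random set $V\subseteq\{0,1\}^{2\lambda}$ of size $2^\lambda$, a uniformly random function $f:V\to\{0,1\}$, and a uniformly random string $\key\in\{0,1\}^\lambda$. Obtain $c^\star$ on $V$ by flipping each value of $f$ independently with probability $1/4$, and let $c^\star=0$ outside $V$. On $V$, write $\bar c=\frac34f+\frac14(1-f)$ for the mean of $c^\star$ given $f$. The oracle answers membership queries to $V$ and the following three queries.
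\begin{itemize}
\item $\Eval(k,x)$ returns $c^\star(x)$ if $k=\key$, and $0$ otherwise.
\item $\Peek(x,x')$ returns $f(x)$ if $x$ and $x'$ are distinct elements of $V$, and $0$ otherwise.
\item $\Unlock(w)$ receives an integer vector indexed by strings, given as a list of its nonzero entries. It returns $\key$ if $w$ is supported on $V$ and $\sum_xw_x(c^\star(x)-\bar c(x))>\sqrt\lambda\,\|w\|_2$, and $\bot$ otherwise.
\end{itemize}
The class $\C_\lambda$ consists of the functions $\Eval(k,\cdot)$ and the indicators of all sets of at most $16\lambda$ strings.

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
\emph{Private proper PAC learning.} If a realizable sample has more than $16\lambda$ distinct positive points, then the target is $c^\star$. In that case $\Unlock$ accepts the indicator vector of these points, because $c^\star-\bar c\ge1/4$ on each of them.

We use the stability-based histogram~\citep{bun2016multi}, with truncated noise. It is $(\varepsilon,\delta)$-differentially private, reports only items that occur in its input, and reports every item that occurs at least $\tau=O(\log(1/\delta)/\varepsilon)$ times. Apply it to the positive points in the first half of the sample to obtain a set $L$. Divide the second half into $\tau$ groups. A group with more than $16\lambda$ distinct positive points submits them to $\Unlock$ and records the answer; any other group records $\bot$. Apply the histogram to these records. If it reports $\key$, output $\Eval(\key,\cdot)$. Otherwise, output the indicator of $L$ if $|L|\le16\lambda$. If $L$ is larger, submit it to $\Unlock$ and output $\Eval(\key,\cdot)$, or the zero function if it is refused.

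The learner is private because it post-processes two histograms on disjoint data. Call a point \emph{light} if its mass is below $\alpha/(64\lambda)$. With polynomially many examples, $L$ contains all other positive points with probability at least $1-\beta/2$. This suffices if the light positive points have total mass at most $\alpha$. Otherwise, until a group has seen more than $16\lambda$ of them, each example is a new one with probability at least $3\alpha/4$. With groups of polynomial size, all groups then obtain $\key$ with probability at least $1-\beta/2$.

\emph{Agnostic learning.} Draw $n$ examples. The first candidate is the empirically best set of at most $16\lambda$ strings, which can be found greedily. If the sample misses $V$, this candidate is an empirical minimizer over $\C_\lambda$. Otherwise, fix a sample point $x'\in V$, and \emph{store} $x'$ and all points that occur more than $\sqrt n$ times. Form two more candidates. Both predict the majority label on stored points and $0$ on the other points outside $V$. On the remaining points, one predicts $f(x)=\Peek(x,x')$ and the other predicts $1-f(x)$.

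For each unstored $x\in V$, let $w_x$ be its number of positive occurrences minus its number of negative occurrences. Then $\|w\|_2\le n^{3/4}$. If $\Unlock(w)$ succeeds, add $c^\star$ as a candidate. If it fails, then $\langle w,c^\star\rangle\le\langle w,\bar c\rangle+\sqrt\lambda n^{3/4}$. Since $\bar c$ is a convex combination of $f$ and $1-f$, one of the two candidates makes at most $\sqrt\lambda n^{3/4}$ more mistakes than $c^\star$. In either case, the best candidate has empirical excess error at most $\sqrt\lambda n^{-1/4}$. All possible candidates and concepts have descriptions of $O(\lambda\sqrt n+\lambda^2)$ bits. By Hoeffding's inequality and a union bound, $n=\poly(\lambda,1/\alpha,\log(1/\beta))$ suffices.

\emph{No private agnostic learning.} The two learners above work for every outcome of the oracle. Fix a polynomial-time oracle machine $\B$, run with $\alpha=0.1$, $\beta=0.01$, $\varepsilon=1$ and $\delta=2^{-\lambda}$, and let $n=\poly(\lambda)$ be its sample size. Let $\D$ be uniform on $V$ with labels given by $f$. Consider the experiment that draws $S\sim\D^n$, computes $g=\B(S)$, and evaluates $g$ at an independent uniform $x\in V$. Let $\mathsf{Hit}$ be the event that this evaluation makes a $\Peek$ query containing a point of $S$. Define
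\[
Z=\I[\neg\mathsf{Hit}]\cdot(-1)^{g(x)+f(x)}.
\]

We first bound $\E[Z_1Z_2]$ for two independent experiments with the same random oracle. Here \emph{negligible} means at most $\poly(\lambda)2^{-\lambda}$. Replace $\Eval$ by the constant $0$ and $\Unlock$ by the constant $\bot$. The modified experiments are independent of $\key$ and of the flips. Each of their queries would have received a different answer from the true oracle with probability at most $2^{-\lambda}+e^{-2\lambda}$, by Hoeffding's inequality. The modification therefore has a negligible effect.

In the modified experiments, two further events hold except with negligible probability. First, the second test point $x_2$ appears in no sample, test point or query before it is drawn. Second, the second experiment queries no element of $V$ other than $x_2$ and the points of $S_2$, since $V$ is a random set of density $2^{-\lambda}$. On these events, the oracle reads $f(x_2)$ only in a query that triggers $\mathsf{Hit}$ in the second experiment, and then $Z_2=0$. Consequently, $Z_1Z_2$ is unchanged if we replace $f(x_2)$ by an independent bit everywhere except in the sign that defines $Z_2$. After this replacement the product has mean zero. Hence $\E[Z_1Z_2]$ is negligible.

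Now $\E[Z_1Z_2]$ is the second moment of $\E[Z\mid\text{oracle}]$. By Markov's inequality and the Borel--Cantelli lemma, almost every oracle satisfies $|\E[Z\mid\text{oracle}]|\le0.01$ and $\err_\D(c^\star)\le0.26$ for all large $\lambda$. There are countably many machines, so we can fix one oracle for which this holds for each of them.

Suppose that $\B$ is a private agnostic learner relative to this oracle. Its expected error is at most $0.26+\alpha+\beta=0.37$, so $\E[(-1)^{g(x)+f(x)}]\ge0.26$. It follows that $\Pr[\mathsf{Hit}]\ge1/4$. Thus, for some $i$, evaluating $g(x)$ queries the $i$-th training point with probability at least $1/(4n)$. If $\B$ receives an independent example in place of the $i$-th one, the original point is independent of all queries, and this probability is negligible. Privacy gives $1/(4n)\le e\cdot\poly(\lambda)2^{-\lambda}+2^{-\lambda}$, which is false for large $\lambda$.
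\end{proof}

\appendix
\section{Discussion on the Remaining Gaps}

Theorem~\ref{thm:trans} does not fully match the sample complexity of the exponential-time transformation. The factor $d^2$ has a single source: Lemma~\ref{lem:iso} requires a smoothing scale $\nu$ of about $1/d$, and Lemma~\ref{lem:stab} pays $1/\nu^2$. The linear dependence on $\ln|Y|$ in Lemma~\ref{lem:area} is tight for $Y=\{0,1\}^d$ and $v=0$, so a sharper area bound alone cannot remove this factor. Whether $\widetilde O(m+d/\alpha^2)$ samples suffice with polynomially many ERM calls remains open.

Our privacy proof uses the correctness of the oracle, so it does not cover a heuristic solver that may silently return a suboptimal concept. Finally, Theorem~\ref{thm:sep} is an oracle separation. We have not proved the same separation from a standard cryptographic assumption.

\end{document}
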